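# Sharp Solvability Thresholds for Generalized Strong Vector Variational-Like Inequalities with a Lower Semicontinuous Convex Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized strong vector variational-like inequality of Ceng, Lin, and Yao on separable weakly compact convex sets, under hypotheses taken from the scalar theory. The operator has a selection that is the sum of a monotone hemicontinuous map and a weak-to-norm continuous map. The kernel $\eta$ is additive, affine, and continuous. The convex term is lower semicontinuous in each of a family of criteria, that is, positive functionals that together detect the ordering cone. First, we prove that all such problems in a Banach space $X$ are solvable, for all closed pointed convex cones, if and only if $X$ is finite-dimensional. Second, if $X$ is infinite-dimensional and uniformly convex, all such problems with at most $\kappa$ criteria are solvable if and only if the real line is not a union of $\kappa$ meager sets. Solvability with $\aleph_1$ criteria in $\ell^2$ is therefore independent of ZFC, even for the identity operator. When $\eta$ has compact range, we find the exact threshold in every infinite-dimensional Banach space.

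## 1. Introduction and preliminaries

Vector variational inequalities originate in the work of Giannessi [1]. Their weak form is solvable under essentially the same hypotheses as a scalar variational inequality; see Chen [2]. In 2000, Chen and Hou [3] recorded the existence of strong solutions as an open problem. Fang and Huang [4] gave sufficient conditions, and Ceng, Lin, and Yao [5] considered a wider model containing a multifunction, a kernel $\eta$, and a convex term $h$. We ask whether the hypotheses of the scalar theory suffice for that model.

Let $X$ and $Y$ be real Banach spaces, and let $C\ne\{0\}$ be a closed convex pointed cone in $Y$, with dual cone $C^*$. We write $a\le_C b$ when $b-a\in C$. Let $K\subseteq X$ be nonempty, closed, and convex. The remaining data are a multifunction $T:K\to2^{L(X,Y)}$ with nonempty values and maps $A:L(X,Y)\to L(X,Y)$, $\eta:K\times K\to X$, and $h:K\to Y$. Convexity of $h$ refers to $\le_C$. For $x,y\in K$ we put $y_t=x+t(y-x)$.

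*Definition 1.1* [5]. The generalized strong vector variational-like inequality (GSVVLI) asks for $x^*\in K$ and $s^*\in Tx^*$ such that
$$\langle As^*,\eta(y,x^*)\rangle+h(y)-h(x^*)\notin-C\setminus\{0\},\quad\forall y\in K.\tag{1.1}$$
When $\operatorname{int}C\neq\emptyset$, replacing $C\setminus\{0\}$ by $\operatorname{int}C$ gives the weak problem (GVVLI).

*Definition 1.2.* A set $\Gamma\subseteq C^*\setminus\{0\}$ is a *set of criteria* if for every $c\in C\setminus\{0\}$ some $\gamma\in\Gamma$ satisfies $\gamma(c)>0$.

For example, the coordinate functionals form a set of criteria for $\mathbb R^m$ or $\ell^\infty(I)$ with the usual order.

*Definition 1.3.* A GSVVLI is *standard*, with set of criteria $\Gamma$, if the following conditions hold.

- **(H1)** $K$ is separable and weakly compact.
- **(H2)** $\eta(x,z)=\eta(x,y)+\eta(y,z)$ for all $x,y,z\in K$, and each $\eta(\cdot,x)$ is affine and norm continuous.
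- **(H3)** $h$ is convex, and $\gamma\circ h$ is lower semicontinuous for each $\gamma\in\Gamma$.
- **(H4)** Some selection $s(x)\in Tx$ satisfies $As(x)=S_1x+S_2x$, where $S_2:K\to L(X,Y)$ is weak-to-norm continuous and $S_1$ is monotone and hemicontinuous: for all $x,y\in K$,
$$\langle S_1y-S_1x,\eta(y,x)\rangle\in C,\qquad\lim_{t\downarrow0}\langle S_1y_t,\eta(y,x)\rangle=\langle S_1x,\eta(y,x)\rangle.\tag{1.2}$$

By (H2), $\eta(x,x)=0$ and $\eta(y_t,x)=t\eta(y,x)$. The next lemma shows that (H4) covers both monotone and nonmonotone multifunctions. Here $H$ is the Hausdorff metric.

**Lemma 1.4.** *Assume (H1) and (H2). Let $A$ be continuous and let $T$ have compact values. Then either of the following implies (H4):*

(a) *for all $x,y\in K$, $H(Ty_t,Tx)\to0$ as $t\downarrow0$, and $\langle Ar-As,\eta(y,x)\rangle\in C$ whenever $s\in Tx$ and $r\in Ty$;*

(b) *$T$ has convex values and is $H$-continuous for the weak topology of $K$.*

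*Proof.* In case (b), Michael's selection theorem [11] gives a weak-to-norm continuous selection, and we take $S_1=0$.

In case (a), take any selection and put $S_2=0$. Given $s,s'\in Tx$, choose $r_t\in Ty_t$ with $r_t\to s$. Since $\langle Ar_t-As',\eta(y,x)\rangle\in C$, we get $\langle As-As',\eta(y,x)\rangle\in C$. By symmetry and pointedness, $\langle As,\eta(y,x)\rangle$ does not depend on $s\in Tx$. If $t_n\downarrow0$, a subsequence of $s(y_{t_n})$ converges to a point of the compact set $Tx$. This gives (1.2). □

The main positive result of [5] uses a different hypothesis on $T$.

**Theorem 1.5** (Ceng, Lin, and Yao [5, Theorem 3.3]). *Let $X$ be reflexive, $K$ bounded, and $\operatorname{int}C\ne\emptyset$. Assume (H2), let $h$ be convex, and let $h$ and each $\eta(\cdot,x)$ be weak-to-norm continuous. Let $A$ be continuous, and let $T$ be compact-valued and $H$-uniformly continuous. Suppose that, for all $x,y\in K$, $s\in Tx$, and $r\in Ty$,*
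$$\langle As,\eta(y,x)\rangle+h(y)-h(x)\notin-C\setminus\{0\}\ \Longrightarrow\ \langle Ar,\eta(y,x)\rangle+h(y)-h(x)\in C.\tag{1.3}$$
*Then the GSVVLI is solvable.*

Other results in [4, 5] assume that, for each $y$, the points $x$ at which the inequality fails form an open set. Related conditions appear in [6–8]. Neither openness nor (1.3) follows from monotonicity. Both fail for $K=[0,1]$, $C=\mathbb R^2_+$, $A=I$, $h=0$, $\eta(y,x)=y-x$, and $Tx=\{(x,x-1)\}$.

A second known method is to scalarize with a functional that is strictly positive on $C\setminus\{0\}$; see Gong [9]. Such a functional exists exactly when there is a countable set of criteria. The method also handles standard problems in which $h$ and $S_1$ are norm continuous, because all relevant values then lie in a separable subspace of $Y$. A criterionwise lower semicontinuous $h$, however, can have nonseparable range. This causes no difficulty when the operator term vanishes, since efficient points then exist by Zorn's lemma (compare [10]). The question concerns the two terms together.

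The answer involves two cardinals. Let $\operatorname{cov}(\mathcal M)$ be the least number of meager sets that cover $\mathbb R$. Let $\operatorname{non}(\mathcal{SN})$ be the least cardinality of a subset of $\mathbb R$ that does not have strong measure zero. One has
$$\aleph_1\le\operatorname{cov}(\mathcal M)\le\operatorname{non}(\mathcal{SN})\le2^{\aleph_0}.$$
Let $\mathbb N=\{1,2,\dots\}$. Call $\mathcal F\subseteq\mathbb N^{\mathbb N}$ *guessable* if some $g\in\mathbb N^{\mathbb N}$ agrees with each $f\in\mathcal F$ at infinitely many places. Call $\mathcal F$ *bounded* if $\{f(i):f\in\mathcal F\}$ is finite for every $i$.

**Lemma 1.6** (Bartoszyński, Miller; see [12, 2.4.1 and 8.1.14] and [13]). *The least cardinality of a nonguessable family is $\operatorname{cov}(\mathcal M)$. The least cardinality of a bounded nonguessable family is $\operatorname{non}(\mathcal{SN})$.*

Our main result is the following.

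**Theorem 1.7.** *Let $X$ be a real Banach space and let $\kappa$ be an infinite cardinal. In each statement, $Y$ and $C$ range over all Banach spaces and cones as above.*

(a) *Every standard GSVVLI in $X$ is solvable if and only if $X$ is finite-dimensional.*

(b) *If $\kappa<\operatorname{cov}(\mathcal M)$, every standard GSVVLI in $X$ with at most $\kappa$ criteria is solvable. The converse holds if $X$ is infinite-dimensional and uniformly convex.*

(c) *Let $X$ be infinite-dimensional. Every standard GSVVLI in $X$ with at most $\kappa$ criteria and with $\eta(K\times K)$ norm compact is solvable if and only if $\kappa<\operatorname{non}(\mathcal{SN})$.*

The kernels in Theorem 1.5 satisfy the compactness condition in (c). For general kernels in infinite-dimensional spaces that are not uniformly convex, we show only that the threshold lies between the two cardinals. Theorem 1.7 does not contain Theorem 1.5, whose operators need not be monotone.

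Both existence proofs use scalarizing weights that depend on the point of $K$. Section 2 combines these weights with an induction on dimension, related to the selection techniques of Uspenskij [14]. Section 3 applies Baire category in the space of all weight maps, with a tree construction of a kind familiar from the theory of strong measure zero [12, 13]. Section 4 constructs the unsolvable problems.

## 2. Solvability of the GSVVLI in finite dimensions

In this section we use Fan's lemma and dimension theory to obtain solutions without restricting the number of criteria.

**Lemma 2.1** (Fan [15]). *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $P(y)\subseteq K$, $y\in K$, be closed sets such that $\operatorname{co}\{z_1,\dots,z_m\}\subseteq\bigcup_iP(z_i)$ for all $z_1,\dots,z_m\in K$. Then $\bigcap_{y\in K}P(y)\ne\emptyset$.*

Fix a standard problem. In Sections 2 and 3, $K$ carries its weak topology, which is compact and metrizable by (H1). We can write $\eta(y,x)=\zeta(y)-\zeta(x)$, where $\zeta=\eta(\cdot,x_0)$ for a fixed $x_0\in K$. Lower semicontinuous convex functions on $K$ are weakly lower semicontinuous. Hence $\zeta$ is weak-to-weak continuous and bounded, and each $\gamma h$ is weakly lower semicontinuous and bounded below. After rescaling each criterion, we may assume that
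$$\|\gamma\|\le1,\qquad\gamma h\ge-1\text{ on }K,\qquad\forall\gamma\in\Gamma.\tag{2.1}$$

Put $S=S_1+S_2$ and
$$\begin{aligned}F(x,y)&=\langle Sx,\eta(y,x)\rangle+h(y)-h(x),\\G(x,y)&=\langle S_1y+S_2x,\eta(y,x)\rangle+h(y)-h(x).\end{aligned}\tag{2.2}$$
Then $F(x,x)=0$, $F(x,\cdot)$ is convex, and $F\le_CG$. It suffices to find $x^*$ such that $F(x^*,y)\notin-C\setminus\{0\}$ for all $y$.

Let $\Lambda$ be the positive cone of $\ell^1(\Gamma)$, with the $\ell^1$ metric and unit vectors $\delta_\gamma$. A weight $\lambda\in\Lambda$ acts on $Y$ as the functional $\sum_\gamma\lambda_\gamma\gamma\in C^*$. Define
$$\Sigma(\lambda)=\{x\in K:\lambda F(x,y)\ge0,\ \forall y\in K\}.$$

**Lemma 2.2.**

(i) *For each $y\in K$ there is $M(y)>0$ such that $\gamma G(x,y)\le M(y)$ for all $x\in K$ and $\gamma\in\Gamma$. Moreover, $(\lambda,x)\mapsto\lambda G(x,y)$ is upper semicontinuous on $\Lambda\times K$.*

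(ii) *If $\lambda G(x,y_t)\ge0$ for all $t\in(0,1)$, then $\lambda F(x,y)\ge0$.*

(iii) *The graph of $\Sigma$ is closed in $\Lambda\times K$.*

(iv) *For every continuous $\varphi:K\to\Lambda$ there is $x\in K$ with $x\in\Sigma(\varphi(x))$.*

*Proof.* (i) The bound follows from (2.1) and the boundedness of $\zeta$ and $S_2$. Since $S_2$ is weak-to-norm continuous, the function $x\mapsto\gamma\langle S_1y+S_2x,\eta(y,x)\rangle$ is continuous. Thus $M(y)-\gamma G(\cdot,y)$ is nonnegative and lower semicontinuous. Consequently
$$M(y)\|\lambda\|-\lambda G(x,y)=\sum_\gamma\lambda_\gamma\bigl(M(y)-\gamma G(x,y)\bigr)$$
is lower semicontinuous in $(\lambda,x)$, being the supremum of its finite partial sums.

(ii) Convexity of $h$ gives
$$G(x,y_t)\le_Ct\bigl[\langle S_1y_t+S_2x,\eta(y,x)\rangle+h(y)-h(x)\bigr].$$
Apply $\lambda$, divide by $t$, and use (1.2).

(iii) By (ii) and $F\le_CG$, we have $x\in\Sigma(\lambda)$ if and only if $\lambda G(x,y)\ge0$ for all $y$. Now use (i).

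(iv) The sets $P(y)=\{x:\varphi(x)G(x,y)\ge0\}$ are closed by (i). If $x=\sum t_iz_i$ is a convex combination, then
$$0=F(x,x)\le_C\sum t_iF(x,z_i)\le_C\sum t_iG(x,z_i),$$
so $x\in P(z_i)$ for some $i$. Lemma 2.1 gives a point $x$ lying in every $P(y)$. By (ii), $x\in\Sigma(\varphi(x))$. □

Let $W$ be the weak closure of $\bigcup_{\lambda\ne0}\Sigma(\lambda)$. By dimension we mean small inductive dimension. Thus $\dim\emptyset=-1$, and $\dim Z\le d$ if every point of $Z$ has arbitrarily small open neighborhoods whose boundaries have dimension at most $d-1$. In a separable metric space, a finite union of closed sets of dimension at most $d$ has dimension at most $d$ [16].

**Theorem 2.3.** *Consider a standard GSVVLI for which $W$ has finite dimension, as is the case when $X$ is finite-dimensional. Then there is $x^*\in K$ such that*
$$\text{for every }\gamma\in\Gamma\text{ there is }\lambda\in\Lambda\text{ with }\lambda_\gamma>0\text{ and }x^*\in\Sigma(\lambda).\tag{2.3}$$
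*Every such point solves the GSVVLI.*

*Proof.* Suppose that (2.3) holds and $F(x^*,y)\in-C\setminus\{0\}$. Choose $\gamma$ with $\gamma F(x^*,y)<0$. The corresponding $\lambda$ gives $\lambda F(x^*,y)<0$, a contradiction. This proves the last assertion.

Suppose now that no point satisfies (2.3). Then each $x\in K$ has a criterion $\gamma(x)$ such that
$$\lambda_{\gamma(x)}>0\ \Longrightarrow\ x\notin\Sigma(\lambda).\tag{2.4}$$
We claim that for every closed $Z\subseteq W$, every compact $Q\subseteq\Lambda$, and every $\varepsilon>0$, there is a continuous $\psi:K\to\Lambda$ with $\sup_K\|\psi\|\le\varepsilon$ and
$$x\notin\Sigma(q+\psi(x)),\quad\forall x\in Z,\ q\in Q.\tag{2.5}$$

We argue by induction on $d=\dim Z$. For $d=-1$, take $\psi=0$. Let $d\ge0$. For each $x\in Z$, the compact set $(Q+\frac\varepsilon2\delta_{\gamma(x)})\times\{x\}$ misses the closed graph of $\Sigma$ by (2.4), and so has positive distance from it. By compactness of $Z$, we obtain a relatively open cover $U_1,\dots,U_m$ of $Z$ with $\dim\partial_ZU_i\le d-1$, criteria $\gamma_1,\dots,\gamma_m$, and $r\in(0,\varepsilon/2]$ such that
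$$U_i\cap\Sigma\bigl(q+\tfrac\varepsilon2\delta_{\gamma_i}+\theta\bigr)=\emptyset,\quad\forall q\in Q,\ \theta\in\Lambda\text{ with }\|\theta\|\le r.\tag{2.6}$$

Apply the induction hypothesis, with tolerance $r$, to
$$Z'=\bigcup_i\partial_ZU_i,\qquad Q'=Q+\tfrac\varepsilon2\operatorname{co}\{0,\delta_{\gamma_1},\dots,\delta_{\gamma_m}\}.$$
Call the resulting map $\psi'$. The set
$$B=\{x\in Z:x\in\Sigma(q'+\psi'(x))\text{ for some }q'\in Q'\}$$
is compact and misses $Z'$. Each $B\cap U_i$ is therefore both open and closed in $B$. Hence the sets $B_i=(B\cap U_i)\setminus\bigcup_{j<i}U_j$ are disjoint and compact, and they cover $B$. Choose continuous functions $b_i:K\to[0,1]$ with disjoint supports and with $b_i=1$ on $B_i$. Put
$$\psi=\psi'+\frac\varepsilon2\sum_ib_i\delta_{\gamma_i}.$$
Then $\|\psi\|\le\varepsilon$ on $K$. For $x\in Z\setminus B$, (2.5) holds because $q+\psi(x)\in Q'+\psi'(x)$. For $x\in B_i$, it follows from (2.6) with $\theta=\psi'(x)$. The claim is proved.

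Finally, take $Z=W$ and $Q=\{\delta_{\gamma_0}\}$ for some $\gamma_0\in\Gamma$. By Lemma 2.2(iv), some $x$ belongs to $\Sigma(\delta_{\gamma_0}+\psi(x))$. This weight is nonzero, so $x\in W$, contrary to (2.5). □

*Remark 2.4.* If $\operatorname{int}C\neq\emptyset$ and $\lambda\ne0$, every point of $\Sigma(\lambda)$ solves the GVVLI. Thus the weak version of a standard problem is always solvable. By Theorem 2.3, the strong version can fail only if the weak closure of the set of weak solutions is infinite-dimensional.

## 3. Solvability of the GSVVLI with few criteria

We now drop the assumption on dimension and restrict $|\Gamma|$ instead. We need the following form of the Banach category theorem.

**Lemma 3.1** (see [17, Chapter 16]). *If $N$ is a nonmeager subset of a metric space, there is a nonempty open set $O$ such that $N\cap O'$ is nonmeager for every nonempty open $O'\subseteq O$.*

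Let $\mathcal C(K)$ be the space of weakly continuous real functions on $K$, with the supremum norm. It is separable because $K$ is compact and metrizable. For $\gamma\in\Gamma$ and $x\in K$, define an affine function $u_\gamma(x)\in\mathcal C(K)$ by
$$u_\gamma(x)(y)=\gamma\langle Sx,\eta(y,x)\rangle-\gamma h(x).$$
Thus $\gamma F(x,y)=u_\gamma(x)(y)+\gamma h(y)$.

**Lemma 3.2.** *If $x_k\to x$ in $K$ and $u_\gamma(x_k)\to v$ in $\mathcal C(K)$, then $v\le u_\gamma(x)$.*

*Proof.* The function $v$ is affine, and
$$v(x)=\lim_k u_\gamma(x_k)(x_k)=-\lim_k\gamma h(x_k)\le-\gamma h(x).\tag{3.1}$$
For $z\in K$, monotonicity gives
$$u_\gamma(x_k)(z)-u_\gamma(x_k)(x_k)\le\gamma\langle S_1z+S_2x_k,\eta(z,x_k)\rangle.$$
In the limit, $v(z)-v(x)\le\gamma\langle S_1z+S_2x,\eta(z,x)\rangle$. Put $z=y_t$, divide by $t$, and let $t\downarrow0$. This gives $v(y)-v(x)\le\gamma\langle Sx,\eta(y,x)\rangle$. Adding (3.1) finishes the proof. □

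**Theorem 3.3.** *A standard GSVVLI is solvable in each of the following cases:*

(a) $|\Gamma|<\operatorname{cov}(\mathcal M)$;

(b) *$|\Gamma|<\operatorname{non}(\mathcal{SN})$ and $\eta(K\times K)$ is norm compact.*

*Proof.* Fix a metric for the weak topology of $K$. Let $\Phi$ be the complete metric space of continuous maps $K\to\Lambda$, with the uniform metric. By Lemma 2.2(iv), we can choose for each $\varphi\in\Phi$ a point $\xi(\varphi)\in K$ with
$$\xi(\varphi)\in\Sigma\bigl(\varphi(\xi(\varphi))\bigr).\tag{3.2}$$
No regularity of $\xi$ is needed. By Baire's theorem, there is $R\in\mathbb N$ for which
$$N_1=\{\varphi\in\Phi:\ \sup\nolimits_K\|\varphi\|\le R,\ \|S\xi(\varphi)\|\le R,\ \|h(\xi(\varphi))\|\le R\}$$
is nonmeager.

*Step 1. A tree of nonmeager sets.* We construct a tree whose root, at level 1, is $N_1$. Let $N$ be a node at level $k$, and choose $O$ as in Lemma 3.1.

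Each $\varphi\in\Phi$ has compact range in $\ell^1(\Gamma)$, so it is a uniform limit of its truncations to finite subsets of $\Gamma$. We can therefore choose $\varphi_N\in O$ and a finite set $E_N\subseteq\Gamma$ that supports all values of $\varphi_N$. If $k>1$, enlarge $E_N$ so that it contains the finite set attached to the parent of $N$. Choose $\varepsilon_N\in(0,1)$ such that the open ball $B(\varphi_N,2\varepsilon_N)$ of $\Phi$ lies in $O$.

Since $K$ and $\mathcal C(K)$ are separable, $N$ has a countable partition into sets $N'$ satisfying
$$\operatorname{diam}\xi(N')\le2^{-k},\qquad\operatorname{diam}u_\beta(\xi(N'))\le2^{-k}\varepsilon_N,\quad\forall\beta\in E_N.\tag{3.3}$$
The successors of $N$ are the nonmeager members of this partition.

In case (b), we choose the partition to be finite. This is possible because the functions $u_\beta(\xi(\varphi))$, $\varphi\in N_1$, have the form $\ell\circ\zeta+c$, with $\ell\in X^*$ and $c\in\mathbb R$ uniformly bounded. As $\zeta(K)$ is relatively norm compact, the Arzelà–Ascoli theorem shows that they form a totally bounded set.

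For $\gamma\in\Gamma$, the ball
$$O_{N,\gamma}=B(\varphi_N+\varepsilon_N\delta_\gamma,\ 2^{-k}\varepsilon_N)\tag{3.4}$$
lies in $O$, so its intersection with $N$ is nonmeager. It therefore meets a successor of $N$. Choose one such successor and call it $j_\gamma(N)$.

*Step 2. Choice of a branch.* We claim that there is a branch $N_1\supseteq N_2\supseteq\cdots$ such that, for every $\gamma\in\Gamma$,
$$N_{k+1}=j_\gamma(N_k)\quad\text{for infinitely many }k.\tag{3.5}$$

In case (a), list the successors of each node as an infinite sequence, allowing repetitions. Every element of $\mathbb N^{\mathbb N}$ then determines a branch. For fixed $\gamma$, the elements whose branches satisfy (3.5) form a dense $G_\delta$ set. Since $\mathbb N^{\mathbb N}$ is homeomorphic to the irrationals, fewer than $\operatorname{cov}(\mathcal M)$ such sets have a common point.

In case (b), each level of the tree is finite. So is the set $J_k$ of maps that assign a successor to every node at level $k$. Each $j_\gamma$ is an element of $\prod_kJ_k$. By Lemma 1.6, some $(g_k)\in\prod_kJ_k$ agrees with every $j_\gamma$ at infinitely many levels. Put $N_{k+1}=g_k(N_k)$.

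*Step 3. The limit point.* Write $E_k$, $\varepsilon_k$, and $\varphi_k$ for the objects attached to $N_k$. Choose $z_k\in\xi(N_k)$. By (3.3), the sequence $(z_k)$ converges to some $x^*\in K$. Since the sets $E_k$ increase, (3.3) also shows that $(u_\beta(z_j))_j$ converges in $\mathcal C(K)$ whenever $\beta$ belongs to some $E_k$. By Lemma 3.2, its limit is at most $u_\beta(x^*)$. Using (3.3) once more, we obtain
$$\beta F(\xi(\varphi),y)\le\beta F(x^*,y)+2^{-k}\varepsilon_k,\quad\forall\varphi\in N_{k+1},\ \beta\in E_k,\ y\in K.\tag{3.6}$$

*Step 4. The limit point is a solution.* Suppose that $F(x^*,y)\le_C0$, and fix $\gamma\in\Gamma$. For each $k$ as in (3.5), choose $\varphi\in N_{k+1}\cap O_{N_k,\gamma}$, and put $x_k=\xi(\varphi)$ and $\lambda=\varphi(x_k)$. Along these $k$ we have $x_k\to x^*$. By (3.4) and the definition of $N_1$,
$$\lambda_\gamma\ge\frac{\varepsilon_k}2,\qquad\sum_{\beta\notin E_k\cup\{\gamma\}}\lambda_\beta\le2^{-k}\varepsilon_k,\qquad\|\lambda\|\le R.$$
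In the sum defining $\lambda F(x_k,y)$, estimate the terms with $\beta\in E_k\setminus\{\gamma\}$ by (3.6). Estimate those with $\beta\notin E_k\cup\{\gamma\}$ by $\beta F\le\beta G\le M(y)$. Together with (3.2), this gives
$$0\le\lambda F(x_k,y)\le\lambda_\gamma\,\gamma G(x_k,y)+(R+M(y))\,2^{-k}\varepsilon_k.$$
Hence $\gamma G(x_k,y)\ge-2^{1-k}(R+M(y))$. Upper semicontinuity yields $\gamma G(x^*,y)\ge0$.

By convexity, each point $y_t=x^*+t(y-x^*)$, $0<t<1$, also satisfies $F(x^*,y_t)\le_C0$. The same argument gives $\gamma G(x^*,y_t)\ge0$, and Lemma 2.2(ii) then gives $\gamma F(x^*,y)\ge0$. Thus no criterion is positive on $-F(x^*,y)\in C$. It follows that $F(x^*,y)=0$, so $x^*$ solves the GSVVLI. □

Unbounded sets can be treated by the usual truncation argument, as in [5, Theorem 2.3].

**Theorem 3.4.** *Let $X$ be separable and reflexive, and let $K$ be closed and convex. Assume (H2)–(H4), and suppose that $\dim X<\infty$ or $|\Gamma|<\operatorname{cov}(\mathcal M)$. Let $r>0$ be such that $K_r=\{x\in K:\|x\|\le r\}$ is nonempty. Suppose that, whenever $x\in K$, $\|x\|=r$, and $s\in Tx$, there is $z\in K$ with $\|z\|<r$ and*
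$$\langle As,\eta(z,x)\rangle+h(z)-h(x)\le_C0.$$
*Then the GSVVLI is solvable on $K$.*

*Proof.* Theorem 2.3 or Theorem 3.3 gives a solution $(x^*,s^*)$ on $K_r$. Let $\Psi(y)$ be the expression in (1.1), which is convex in $y$. There is $z\in K$ with $\|z\|<r$ and $\Psi(z)\le_C0$; if $\|x^*\|<r$, take $z=x^*$. Suppose that $\Psi(y)\in-C\setminus\{0\}$ for some $y\in K$. By convexity and pointedness, $\Psi(z+t(y-z))\in-C\setminus\{0\}$ for all $t\in(0,1)$. For small $t$ this point lies in $K_r$, a contradiction. □

## 4. Unsolvability of the GSVVLI in infinite dimensions

In this section we use Lemma 1.6 to show that the preceding bounds are sharp. In all the examples, $A=I$, $\eta(y,x)=y-x$, and $T$ is single-valued, monotone, and norm continuous.

Start with a nonguessable family $\mathcal F\subseteq\mathbb N^{\mathbb N}$. Let $\Gamma$ consist of the functions obtained from members of $\mathcal F$ by changing finitely many values to 1 or 2. Then $|\Gamma|=|\mathcal F|$, and $\Gamma$ is bounded if $\mathcal F$ is. Moreover, for every $g\in\mathbb N^{\mathbb N}$, some $f\in\Gamma$ differs from $g$ at every place.

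Take $Y=\ell^\infty(\Gamma)$ with the pointwise order. The criteria are the coordinate functionals, which we identify with the elements of $\Gamma$. The constant function $\mathbf 1$ is an interior point of $C$. We write $\mathbf 1_E$ for the indicator function of $E\subseteq\Gamma$.

For $f\in\Gamma$ and $n\ge1$, let $f^n$ be the restriction of $f$ to $\{1,\dots,2^{n+1}\}$. Put $D_n=\{f^n:f\in\Gamma\}$ and $D=\bigcup_nD_n$. The set $D$ is countably infinite, and each $D_n$ is finite if $\Gamma$ is bounded. The *children* of $\sigma\in D_n$ are its extensions in $D_{n+1}$. The following diagonal argument is standard in the theory of [12].

**Lemma 4.1.** *If $V_n\subseteq D_n$ and $|V_n|\le2^n$ for all $n$, then some $f\in\Gamma$ satisfies $f^n\notin V_n$ for all $n$.*

*Proof.* Assign to the elements $\sigma\in V_n$ distinct integers $i_\sigma\in(2^n,2^{n+1}]$. Choose $g\in\mathbb N^{\mathbb N}$ with $g(i_\sigma)=\sigma(i_\sigma)$ for all $n$ and all $\sigma\in V_n$. Any $f\in\Gamma$ that differs from $g$ everywhere has the required property. □

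In the first example, every criterion has the identity as its operator.

**Theorem 4.2.** *Let $X=\ell^2(D)$, with inner product $(\cdot\,|\,\cdot)$, and put*
$$K=\{x\in X:x\ge0,\ \|x\|\le4\},\qquad\langle Tx,v\rangle=(x|v)\mathbf 1.$$
*There is a bounded map $h:K\to\ell^\infty(\Gamma)$ with convex lower semicontinuous coordinates for which the GSVVLI has no solution.*

*Proof.* Put $a_n=\sum_{k\ge n}(k+1)^22^{-k}$, so that $a_1=11$ and $a_n\downarrow0$. Define
$$w_\sigma(x)=a_n+nx_\sigma\quad(\sigma\in D_n),\qquad\alpha_f(x)=\inf_nw_{f^n}(x),\qquad h(x)=-(\alpha_f(x))_{f\in\Gamma}.$$
Each $\alpha_f$ is concave and upper semicontinuous, and $0\le\alpha_f\le15$ on $K$. The coordinates of $F$ are
$$F_f(x,y)=(x|y-x)+\alpha_f(x)-\alpha_f(y).$$
Fix $x\in K$ and let $V_n=\{\sigma\in D_n:x_\sigma>0\}$. In each of four exhaustive cases we find $y\in K$ with $F(x,y)\in-C\setminus\{0\}$.

*Case 1: $\|x\|=4$.* Take $y=0$. Then $F_f(x,y)\le-16+15<0$ for all $f$.

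*Case 2: for some $n$ and some $\sigma\in V_n$, every child $\tau$ of $\sigma$ satisfies $w_\tau(x)\le a_n$.* Obtain $y$ from $x$ by replacing $x_\sigma$ with 0. If $f^n=\sigma$, then
$$w_{f^{n+1}}(y)=w_{f^{n+1}}(x)\le a_n=w_\sigma(y)\le w_\sigma(x).$$
Thus no $\alpha_f$ changes, and $F(x,y)=-x_\sigma^2\mathbf 1$.

*Case 3: Case 2 does not occur, and $|V_n|\ge2^n$ for some $n$.* Select $2^n$ elements of $V_n$, and for each of them a child $\tau$ with $w_\tau(x)>a_n$. These children are distinct and satisfy
$$x_\tau>\frac{a_n-a_{n+1}}{n+1}=(n+1)2^{-n}.$$
Obtain $y\in K$ by decreasing each of these $2^n$ coordinates by $2^{-n}$. Then $(x|y-x)<-(n+1)2^{-n}$, while each $\alpha_f$ decreases by at most $(n+1)2^{-n}$. Hence $F_f(x,y)<0$ for all $f$.

*Case 4: $\|x\|<4$ and $|V_n|<2^n$ for all $n$.* Lemma 4.1 gives $f$ with $x_{f^n}=0$ for all $n$. Let $(e_\sigma)$ be the unit vector basis. For small $\varepsilon>0$, the point
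$$y=x+\varepsilon\sum_n\frac1n\,e_{f^n}$$
lies in $K$, and $(x|y-x)=0$. None of the functions $\alpha_{f'}$ decreases, while $\alpha_f(x)=0$ and $\alpha_f(y)=\varepsilon$. Thus $F(x,y)\le_C-\varepsilon\mathbf 1_{\{f\}}$. □

The second example applies beyond Hilbert space. Its convex term is affine, and all its positive scalarizations are lower semicontinuous. We need the following consequence of classical results on Banach spaces.

**Lemma 4.3.** *Let $X$ be infinite-dimensional. Suppose that $\Gamma$ is bounded or that $X$ is uniformly convex. Then there are a closed subspace $Z\subseteq X$, a biorthogonal system $(e_\sigma,e^*_\sigma)_{\sigma\in D}$ in $Z\times Z^*$ with $\|e_\sigma\|\le1$, and constants $m>0$ and $q\in(1,\infty)$ such that, for all $n$,*
$$\Bigl(\sum_{\sigma\in D_n}|e^*_\sigma(z)|^q\Bigr)^{1/q}\le m\|z\|,\quad\forall z\in Z,\tag{4.1}$$
*and $(\ell(e_\sigma))_{\sigma\in D_n}\in c_0(D_n)$ for every $\ell\in X^*$.*

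*Proof.* Suppose that $\Gamma$ is bounded, so that each $D_n$ is finite. By Dvoretzky's theorem [18], every closed finite-codimensional subspace of $X$ contains a subspace that is 2-isomorphic to $\ell^2(D_n)$. By Mazur's construction [19, Section 1.a], such subspaces $Z_n$ can be chosen successively so that they form a Schauder decomposition of their closed span $Z$. The coordinate projections are uniformly bounded. The images of the unit vector bases give the required system, with $q=2$.

If $X$ is uniformly convex, index a normalized basic sequence in $X$ by $D$, and let $Z$ be its closed span. The sequence is weakly null because $X$ is reflexive. By the theorem of Gurarii–Gurarii and James [20], it satisfies a lower $\ell^q$ estimate for some $q\in(1,\infty)$. This gives (4.1). □

**Theorem 4.4.** *Under the assumptions of Lemma 4.3, there are a separable weakly compact convex set $K\subseteq X$, a norm continuous monotone map $T:K\to L(X,Y)$, and a bounded affine map $h:K\to Y$ such that $\mu\circ h$ is lower semicontinuous for every $\mu\in C^*$ and the GSVVLI has no solution. If $\Gamma$ is bounded, $K$ is norm compact.*

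*Proof. Step 1. The set.* Let $U$ be the set of $u\in[0,1]^D$ such that
$$\sum_{\sigma\in D_1}u_\sigma\le1,\qquad\sum_{\tau\text{ child of }\sigma}u_\tau\le u_\sigma,\quad\forall\sigma\in D.$$
This set is convex and compact in the product topology. Each $u\in U$ satisfies $\sum_{\sigma\in D_n}u_\sigma\le1$ for all $n$. Put $c_n=2^{-n/(2q)}$ and
$$Ju=\sum_nc_n\sum_{\sigma\in D_n}u_\sigma e_\sigma,\qquad K=J(U).$$
The map $J$ is affine and injective. For $\ell\in X^*$, the last assertion of Lemma 4.3 shows that $\ell\circ J$ is a uniform limit on $U$ of finite linear combinations of coordinates. Thus $J$ is a homeomorphism of $U$ onto $K$ with its weak topology. If all $D_n$ are finite, $J$ is also continuous into the norm topology. Hence $K$ has the stated properties.

*Step 2. The affine term.* For $u\in U$, let $\alpha_f(u)$ be the limit of the nonincreasing sequence $(u_{f^n})_n$. Each $\alpha_f$ is affine and upper semicontinuous. Let $\chi_f\in U$ be the indicator function of $\{f^n:n\ge1\}$. Finitely many distinct members of $\Gamma$ have distinct restrictions at all sufficiently high levels. Therefore
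$$\sum_f\alpha_f(u)\le1,\qquad\sum_f\alpha_f(u)\chi_f\le u.\tag{4.2}$$
Conversely, if $\beta_f\ge0$ and $\sum_f\beta_f\le1$, then $v=\sum_f\beta_f\chi_f$ belongs to $U$, and $\alpha_f(v)=\beta_f$ by dominated convergence.

Define $h(Ju)=-(\alpha_f(u))_f\in\ell^1(\Gamma)\subseteq Y$. For $\mu\in C^*$, the numbers $\mu_f=\mu(\mathbf 1_{\{f\}})$ are nonnegative, and their sum is at most $\mu(\mathbf 1)$. The series $\mu h(Ju)=-\sum_f\mu_f\alpha_f(u)$ therefore converges uniformly, so $\mu\circ h$ is lower semicontinuous.

*Step 3. The operator.* Put $\rho_n(t)=\min\{(t-2^{-n})^+,2^{-n}\}$. This is the length of $[0,t]\cap[2^{-n},2^{1-n}]$, so
$$\sum_{n\ge1}\rho_n(t)=t,\quad\forall t\in[0,1].\tag{4.3}$$
For $\sigma\in D_n$, let $p_\sigma(u)=2\rho_n(u_\sigma)$. This number is at most $2^{1-n}$. It vanishes outside the set
$$V_n(u)=\{\sigma\in D_n:u_\sigma>2^{-n}\},$$
which has fewer than $2^n$ elements. Define
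$$P(Ju)=\sum_nc_n^{-1}\sum_{\sigma\in D_n}p_\sigma(u)e^*_\sigma\in Z^*.$$
By (4.1) and Hölder's inequality, the $n$th term has norm at most
$$c_n^{-1}\,2^{1-n}\,2^{n(1-1/q)}\,m=2mc_n.$$
Each term is also Lipschitz on $K$. Indeed, $|u_\sigma-v_\sigma|\le mc_n^{-1}\|Ju-Jv\|$ for $\sigma\in D_n$, and only indices in $V_n(u)\cup V_n(v)$ contribute. Hence $P$ is norm continuous.

By the Bartle–Graves theorem (see [11]), the restriction map $X^*\to Z^*$ has a continuous right inverse $\mathcal E$. Define $\langle Tx,z\rangle=(\mathcal E(Px))(z)\,\mathbf 1$ for $z\in X$. Then $T$ is norm continuous, and
$$\langle T(Ju),Jv-Ju\rangle=\Bigl(\sum_{\sigma\in D}p_\sigma(u)(v_\sigma-u_\sigma)\Bigr)\mathbf 1.\tag{4.4}$$
Since every $\rho_n$ is nondecreasing, $T$ is monotone.

*Step 4. There is no solution.* Fix $u\in U$. Write $\alpha=(\alpha_f(u))_f$ and $\pi_f=\sum_np_{f^n}(u)$. Since $\alpha_f\le u_{f^n}\le1$, (4.3) gives
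$$2\alpha_f\le\pi_f\le2.\tag{4.5}$$
Let $v=\sum_f\beta_f\chi_f$ be as in Step 2. From (4.2), (4.4), and $p_\sigma(u)\ge0$, we obtain
$$F(Ju,Jv)\le_C\Bigl(\sum_f\pi_f(\beta_f-\alpha_f)\Bigr)\mathbf 1+\alpha-\beta.\tag{4.6}$$

Suppose first that $\varepsilon=1-\sum_f\alpha_f>0$. Lemma 4.1, applied to the sets $V_n(u)$, gives $f$ with $\pi_f=0$. Take $\beta=\alpha+\varepsilon\mathbf 1_{\{f\}}$. Then the right side of (4.6) equals $-\varepsilon\mathbf 1_{\{f\}}$.

Suppose instead that $\sum_f\alpha_f=1$. By (4.5), there is a finite set $E\subseteq\{f:\alpha_f>0\}$ with $\sum_{f\in E}\pi_f>1$. Take $\varepsilon=\min_{f\in E}\alpha_f$ and $\beta=\alpha-\varepsilon\mathbf 1_E$. Then every coordinate of the right side of (4.6) is at most $\varepsilon(1-\sum_{f\in E}\pi_f)<0$.

In both cases $F(Ju,Jv)\in-C\setminus\{0\}$, so $Ju$ is not a solution. □

*Proof of Theorem 1.7.* The existence assertions follow from Theorems 2.3 and 3.3. By Lemma 1.6, we can choose a bounded $\Gamma$ with $|\Gamma|=\operatorname{non}(\mathcal{SN})$. Theorem 4.4 then gives an unsolvable standard problem on a norm compact set in every infinite-dimensional $X$. This completes (a) and (c). We can also choose $\Gamma$ with $|\Gamma|=\operatorname{cov}(\mathcal M)$. The uniformly convex case of Theorem 4.4 then completes (b). □

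**Corollary 4.5.** *The following statements are equivalent.*

(i) *Every standard GSVVLI with at most $\aleph_1$ criteria is solvable.*

(ii) *For every nonempty bounded closed convex $K\subseteq\ell^2$ and every uniformly bounded family $(h_\gamma)_{\gamma<\omega_1}$ of lower semicontinuous convex functions on $K$, there is $x^*\in K$ such that no $y\in K$ satisfies*
$$(x^*|y-x^*)+h_\gamma(y)-h_\gamma(x^*)\le0,\quad\forall\gamma<\omega_1,$$
*with at least one strict inequality.*

(iii) *The real line is not a union of $\aleph_1$ meager sets.*

*If ZFC is consistent, it neither proves nor refutes these statements.*

*Proof.* Theorem 3.3 shows that (iii) implies (i), and (ii) is a special case of (i). If (iii) fails, we may take $|\Gamma|=\aleph_1$ in Theorem 4.2, so (ii) fails. Finally, (iii) is false under the continuum hypothesis and true under Martin's axiom with $2^{\aleph_0}>\aleph_1$ [12]. □
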